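\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\us}{u_{\mathrm{sat}}}
\newcommand{\Y}{\mathcal{Y}}

\begin{document}
\begin{frontmatter}

\title{Low-thrust station-keeping of libration point orbits with an asymptotically minimal saturation threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines, to first order in the insertion error, the smallest saturation threshold that permits exponentially stable station-keeping, and constructs a feedback law that approaches it. The setting is the nonlinear point-mass ephemeris model with exact state feedback, about any target trajectory that stays away from the celestial bodies. The law is built from the gradient of a polynomial norm whose coefficients are computed offline. Suppose that some control of magnitude at most $u_0$ keeps the spacecraft forever within a distance $a$ of the target, where $a$ is below the closest approach distance. Then the law achieves exponential convergence with a threshold of $u_0+O(a^2)$, and one law serves all such states and epochs. For insertion errors of size $\delta\to0$, an explicit constant $\kappa$ is found such that a threshold $c\delta$ suffices if $c>\kappa$, whereas no control keeps all excursions of order $\delta$ if $c<\kappa$. The result covers every case of the condition of Nunes, Br\'as, and Batista, with a smaller threshold. In the circular Earth--Moon problem, it lowers the requirement from more than $15\delta$ to about $5.57\delta+O(\delta^2)$ at $L_2$, and from order $\delta$ to order $\delta^2$ at $L_4$.
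\end{abstract}

\end{frontmatter}

\section{Introduction}

Electric propulsion is attractive for long missions about the Earth--Moon libration points, but it supplies little acceleration, and many of the orbits of interest are unstable. A mission designer therefore needs to know how much thrust is required to recover from a given insertion error, and which feedback law can do so with that thrust.

Classical station-keeping strategies linearize the motion and suppress its unstable Floquet mode \cite{wiesel,simo}. Continuous-thrust designs include linear quadratic regulation in ephemeris models \cite{qi} and model predictive control \cite{elobaid}, which handles constraints by optimizing on board.

The closest work to ours is that of Nunes, Br\'as, and Batista \cite{nunes}. Their backstepping law cancels the gravitational acceleration error and scales down a linear feedback term when the actuator saturates. For a high-fidelity ephemeris model (HFEM) and an insertion error of size $\delta$, their main result \cite[Proposition 3.3]{nunes} gives exponential convergence if
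\begin{equation}\label{eq:old}
\us\geq\beta_{\min}\ell\rho\,\delta+\phi(\delta).
\end{equation}
Here $\us$ is the saturation threshold, the first term bounds the linear feedback, and $\phi$ bounds the acceleration error. No on-board optimization is needed. However, the condition is only sufficient and, as its authors point out, it requires enough thrust to cancel the entire acceleration error.

More is known for linear systems. Null controllability under bounded inputs is characterized through the adjoint equation \cite{schmitendorf}. For time-invariant plants, the largest domain of attraction can be approached by saturated or set-based feedback \cite{hulin}, by smoothing polyhedral Lyapunov functions \cite{blanchini}, or through convex programs for piecewise affine Lyapunov functions \cite{houska}. For nonlinear systems, asymptotic controllability implies the existence of a stabilizing feedback, which may be discontinuous \cite{clarke}. Recently, Dong, Guo, and Berger \cite{dong} compared the sufficient input level of a radial tracking law with the true minimum in a scalar example, and found a ratio of roughly seven. We are not aware of a Lipschitz feedback law with a provably near-minimal threshold for dynamics that are at once nonlinear, unstable, and aperiodic.

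This paper provides such a law for the point-mass HFEM with exact state feedback, assuming that the target stays away from the celestial bodies. The main result, Proposition~\ref{prop:main}, shows that thrust which merely confines the linearized motion also suffices to stabilize the nonlinear motion exponentially, once a second-order remainder and any positive margin are added. The law improves on Eq.~\eqref{eq:old} in three ways:
\begin{enumerate}
\item[(i)] It covers every case of \cite[Proposition 3.3]{nunes}, with $\phi$ replaced by $0.43\,\phi$ and no loss in the exponential rate (Corollary~\ref{cor:old}).
\item[(ii)] Its threshold is within an explicit $O(a^2)$ term of that of any control that keeps the position error below $a$ for all time, where $a$ is less than the closest approach distance (Corollary~\ref{cor:any}).
\item[(iii)] As $\delta\to0$, it approaches the least value of $\us/\delta$ compatible with excursions of order $\delta$ over an infinite horizon. This value is given by a formula (Proposition~\ref{prop:kappa}).
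\end{enumerate}
Our Lyapunov function uses the polynomial approximation of a norm by moments of its polar body, due to Ahmadi, de Klerk, and Hall \cite[Theorem 3.1]{ahmadi}; see also \cite{barvinok}. The idea of smoothing a set-induced Lyapunov function and following its gradient comes from \cite{blanchini}. The new ingredient is an estimate for the time derivative of these moments, which gives a degree bound valid at all epochs. We also determine the largest region that the original law of \cite{nunes} can guarantee from the closest approach distances alone (Proposition~\ref{prop:base}).

Section~\ref{sec:dyn} presents the dynamics. Section~\ref{sec:con} treats the original law, the new law, and the minimum threshold, in that order. Section~\ref{sec:res} evaluates the thresholds in the Earth--Moon system, and Section~\ref{sec:conc} discusses limitations. The appendices contain two technical estimates.

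\section{Dynamics}\label{sec:dyn}

\subsection{HFEM}

We use the non-dimensional model of \cite{nunes}, in a non-rotating frame. Let $z=(z_1,z_2)\in\mathbb{R}^6$ collect the position and velocity deviations from the target. Let $w_j(t)$ be the position of the $j$-th body relative to the target, and $\mu_j>0$ its gravitational parameter. Then
\begin{equation}\label{eq:dyn}
\dot z_1=z_2,\qquad \dot z_2=f_a(t,z_1)+u,\qquad \|u\|\leq\us,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm and
\[
f_a(t,x)=\sum_{j=1}^P\mu_j\left(\frac{w_j-x}{\|w_j-x\|^3}-\frac{w_j}{\|w_j\|^3}\right).
\]
Throughout, the $w_j$ are assumed continuous on $[0,\infty)$, with
\[
r_j:=\inf_{t\geq0}\|w_j(t)\|>0,\qquad r:=\min_j r_j.
\]
If the ephemeris is available only on $[0,t_s]$, we set $w_j(t)=w_j(t_s)$ for $t>t_s$. The sufficient conditions below then apply to the true motion on $[0,t_s]$. The necessary conditions concern the infinite horizon.

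The Jacobian of $f_a$ at $x=0$ is the symmetric matrix
\[
G(t)=\sum_j\mu_j\frac{3w_jw_j^T-\|w_j\|^2I_3}{\|w_j\|^5},\qquad
\|G(t)\|\leq g(t):=\sum_j\frac{2\mu_j}{\|w_j\|^3}.
\]
For $0\leq d<r$, define
\[
F(t,d)=\sum_j\mu_j\left(\frac{1}{(\|w_j\|-d)^2}-\frac{1}{\|w_j\|^2}\right),\qquad R(t,d)=F(t,d)-g(t)d.
\]
Let $\bar g$, $\bar F(d)$, and $\bar R(d)$ denote the same expressions with $\|w_j\|$ replaced by $r_j$. As shown in \ref{ap:acc}, for $\|x\|<r$,
\begin{equation}\label{eq:tidal}
\|f_a(t,x)\|\leq F(t,\|x\|),\qquad \|f_a(t,x)-G(t)x\|\leq R(t,\|x\|).
\end{equation}
Both bounds are increasing and convex in $d$, and vanish at $d=0$. Moreover, $F\leq\bar F$, $R\leq\bar R$, $\partial_dR\leq\bar R'$, and $\bar R(d)=O(d^2)$.

\subsection{Variational Equations}

Eq.~\eqref{eq:dyn} can be written as
\begin{equation}\label{eq:lin}
\dot z_1=z_2,\qquad \dot z_2=G(t)z_1+v,
\end{equation}
with $v=u+f_a-Gz_1$. Let $\Y$ be the six-dimensional space of solutions of $\ddot y=G(t)y$. For $y\in\Y$ and $z\in\mathbb{R}^6$, put
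\[
\|y\|_t=\|(y(t),\dot y(t))\|,\qquad [y,z]_t=y(t)\cdot z_2-\dot y(t)\cdot z_1.
\]
Since $G$ is symmetric, every solution of Eq.~\eqref{eq:lin} satisfies
\begin{equation}\label{eq:pair}
\frac{d}{dt}[y,z(t)]_t=y(t)\cdot v(t).
\end{equation}
We also need two estimates that are uniform in time. For each $\tau>0$,
\begin{equation}\label{eq:obs}
\|y\|_s\leq e^{(1+\bar g)|s-t|}\|y\|_t,\qquad
\|y\|_t\leq C_\tau\int_t^{t+\tau}\|y(s)\|\,ds,
\end{equation}
where $C_\tau$ depends only on $\tau$ and $\bar g$. The first is Gr\"onwall's inequality. For the second, take a scalar cubic $\varphi$ with a double zero at $t+\tau$ and integrate by parts:
\[
\int_t^{t+\tau}(\ddot\varphi I_3-\varphi G)y\,ds=\varphi(t)\dot y(t)-\dot\varphi(t)y(t).
\]
The choices $(\varphi(t),\dot\varphi(t))=(1,0)$ and $(0,1)$ give the claim.

\section{Controller Formulation}\label{sec:con}

We first examine how much the law of \cite{nunes} can achieve. We then replace it with a law that does not cancel the acceleration error, and compare the resulting threshold with that of arbitrary controls.

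\subsection{Base Control Law}

For constant gains $k_1,k_2>0$ and a relief factor $\beta(t)\in[0,1]$, the law of \cite{nunes} is
\begin{equation}\label{eq:base}
u=-\beta Kz-f_a(t,z_1),\qquad K=\begin{bmatrix}(1+k_1k_2)I_3&(k_1+k_2)I_3\end{bmatrix}.
\end{equation}
In Eq.~\eqref{eq:old}, $\beta_{\min}$ is a positive lower bound imposed on $\beta$, and $\ell=\|K\|$. The constants $\rho\geq1$ and $\theta>0$ are such that the linear closed loop with $\beta\equiv\beta_{\min}$ obeys
\begin{equation}\label{eq:env}
\|z(t)\|\leq\rho e^{-\theta t}\|z(0)\|.
\end{equation}
It is assumed there that $\rho\delta<r$. With $d(t)=\rho\delta e^{-\theta t}$, the remaining term is
\begin{equation}\label{eq:phi}
\phi(\delta)=\max_{t\in[0,t_s]}\sum_j\mu_j\left(\frac{\|w_j\|_1+\sqrt3\,d}{(\|w_j\|-d)^3}-\frac{\|w_j\|_1}{\|w_j\|^3}\right).
\end{equation}

A stopping-distance argument, familiar for scalar plants (see, e.g., \cite{dong}), removes the need to impose a lower bound on $\beta$. Let $d_*\in(0,r)$ solve $\bar F(d_*)=\us$, put $Q(d)=\int_0^d(\us-\bar F)$, and define
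\[
\mathcal{R}=\left\{z:\ \|z_1\|<d_*,\quad \tfrac12\|z_2\|^2+Q(\|z_1\|)<Q(d_*)\right\}.
\]

\begin{proposition}\label{prop:base}
In Eq.~\eqref{eq:base}, let $\beta$ be the largest value in $[0,1]$ for which $\|u\|\leq\us$. For every compact $\mathcal{K}\subset\mathcal{R}$, there are gains $k_1,k_2>0$ and constants $C,\gamma>0$ such that $\|z(t)\|\leq Ce^{-\gamma(t-t_0)}\|z(t_0)\|$ whenever $z(t_0)\in\mathcal{K}$ and $t\geq t_0\geq0$.

Conversely, let $w_j\equiv r_j\hat e$ for a unit vector $\hat e$. If $z(0)=(x_1\hat e,x_2\hat e)\notin\mathcal{R}$, with $0\leq x_1<r$ and $x_2\geq0$, then no gains and no relief factor respecting $\|u\|\leq\us$ yield convergence.
\end{proposition}

\begin{proof}
Write $Kz=c\xi$, where $c=k_1+k_2$, $k=(1+k_1k_2)/c$, and $\xi=z_2+kz_1$. Every pair $k,c>0$ with $kc>1$ and $c\geq4k$ arises from positive gains. Put $x_1=\|z_1\|$ and $x_2=\|\xi\|$. While $x_1<d_*$, we have $\|f_a\|<\us$, so the law is well defined and locally Lipschitz. The triangle inequality gives $\beta cx_2\geq\min\{cx_2,\us-\bar F(x_1)\}$. Hence, almost everywhere,
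\begin{equation}\label{eq:comp}
\dot x_1\leq x_2-kx_1,\qquad
\dot x_2\leq kx_2+k^2x_1-\min\{cx_2,\us-\bar F(x_1)\}.
\end{equation}

Let $E=x_2^2/2+Q(x_1)$. By compactness, there are $\bar d<d_*$ and $\eta>0$ such that $x_1<\bar d$ and $E\leq Q(\bar d)-\eta$ on $\mathcal{K}$, for all small $k$. Set
\[
\zeta=\us-\bar F(\bar d),\qquad \bar v=\sqrt{2Q(\bar d)},\qquad \omega=k\bar v+k^2\bar d.
\]
Fix $k$ so small that also $\omega\leq\zeta/2$ and $2\omega\bar v^2/\zeta<\eta$. Then fix $c$ so large that $kc>1$, $c\zeta/\us\geq4k$, and $\us/c<k\bar d$.

As long as $x_2\geq\us/c$ and $E\leq Q(\bar d)$, we have $x_1\leq\bar d$ and $x_2\leq\bar v$. Eq.~\eqref{eq:comp} then gives $\dot x_2\leq-\zeta/2$ and $\dot E\leq\omega\bar v$. This phase lasts at most $2\bar v/\zeta$, so $E$ grows by less than $\eta$. The state therefore reaches the set $\{x_1\leq\bar d,\ x_2\leq\us/c\}$.

In this set, the minimum in Eq.~\eqref{eq:comp} is at least $cx_2\zeta/\us$. Thus $\dot x_1<0$ when $x_1=\bar d$, and $\dot x_2\leq\zeta/4+\zeta/2-\zeta<0$ when $x_2=\us/c$. The set is forward-invariant, and $\dot x_2\leq-3kx_2+k^2x_1$ within it. Consequently,
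\[
\frac{d}{dt}(2kx_1+x_2)\leq-k^2x_1-kx_2\leq-\frac k2(2kx_1+x_2).
\]
The first phase has bounded duration and occurs only for initial states bounded away from zero. The estimate follows with $\gamma=k/2$.

For the converse, the motion stays on the axis, $z_1=x\hat e$, and $\ddot x\geq\bar F(x)-\us$. Since $\bar F$ is increasing, $x$ is bounded below by the solution of the corresponding equality with the same initial data. That solution conserves $\dot x^2/2+Q(x)$. For the stated data, it is nondecreasing and either reaches $[d_*,r)$ or tends to $d_*$. Hence $x$ cannot tend to zero.
\end{proof}

By convexity, $\us-\bar F(d)\geq\us(1-d/d_*)$ on $[0,d_*]$. Integration shows that $\mathcal{R}$ contains all $z$ with $\|z_1\|+\sqrt{d_*/\us}\,\|z_2\|<d_*$. It therefore contains the ball $\|z\|\leq\delta$ whenever
\begin{equation}\label{eq:ball}
\delta<\frac{d_*}{\sqrt{1+d_*/\us}}.
\end{equation}
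To leading order in $\delta$, this reads $\us>\sqrt{\bar g(1+\bar g)}\,\delta$.

\subsection{Control Law without Cancellation}

To lower the threshold further, the controller must use the directions in which gravity acts. We encode them in a family of norms $h_t$ on $\Y$, locally absolutely continuous in $t$. Suppose that there are positive continuous functions $p,\hat a$ and constants $L,\tau,\gamma>0$ such that, for all $y\in\Y$ and $t\geq0$:
\begin{enumerate}
\item[(H1)] $3\gamma h_t(y)-p(t)\|y(t)\|\leq\partial_th_t(y)\leq Lh_t(y)$, almost everywhere in $t$;
\item[(H2)] $y\mapsto h_t(y)-L^{-1}p(t)\int_t^{t+\tau}\|y(s)\|\,ds$ is a seminorm;
\item[(H3)] $p(t)\|y\|_s\leq Lh_t(y)$ for $s\in[t,t+\tau]$;
\item[(H4)] $h_t(y)\leq\hat a(t)\|\dot y(t)\|$ whenever $y(t)=0$.
\end{enumerate}
Two such families are constructed below. The dual norm is
\[
N(t,z)=\max_{y\neq0}\frac{[y,z]_t}{h_t(y)},
\]
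and (H4) gives $\|z_1\|\leq\hat a(t)N(t,z)$. Fix a Lebesgue measure $dy$ on $\Y$ and, for an even integer $n$, define
\begin{equation}\label{eq:V}
V(t,z)=\left(\frac{\int_{\Y}[y,z]_t^n\,e^{-h_t(y)}\,dy}{n!\int_{\Y}e^{-h_t(y)}\,dy}\right)^{1/n},\qquad
\chi_n=\binom{n+5}{5}^{1/n}.
\end{equation}
Thus $V^n$ is a homogeneous polynomial in $z$, and $\chi_n\to1$ as $n\to\infty$. Two estimates are proved in \ref{ap:mom}. First, for $z\neq0$,
\begin{equation}\label{eq:sandwich}
N\leq V<\chi_nN.
\end{equation}
Second, if
\begin{equation}\label{eq:degree}
n\geq\max\{6,\ \tau^{-2},\ (17L/\gamma)^2\},
\end{equation}
then along any solution of Eq.~\eqref{eq:lin}, at almost every time with $z\neq0$,
\begin{equation}\label{eq:key}
\dot V\leq\nabla_{z_2}V\cdot v+\left(1+\frac6n\right)pV\|\nabla_{z_2}V\|-2\gamma V.
\end{equation}

The last inequality suggests thrusting against $\nabla_{z_2}V$. Let $\operatorname{sat}$ be the radial projection onto the ball of radius $\us$. The proposed law is
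\begin{equation}\label{eq:law}
\begin{aligned}
u(t,z)&=-\operatorname{sat}\left(\frac{m(t)^2}{4\gamma}\,V\nabla_{z_2}V\right),\\
m(t)&=\left(1+\frac6n\right)\chi_np(t)+R(t,\chi_n\hat a(t)),
\end{aligned}
\end{equation}
with $u(t,0)=0$. It respects the saturation constraint by construction. The coefficients of $V^n$ depend only on time, so they can be computed before flight. Since $V^2$ is homogeneous of degree two in $z$ and smooth away from $z=0$, the law is continuous in $t$ and Lipschitz in $z$, locally uniformly in $t$. For $n=2$, the argument of $\operatorname{sat}$ would have the backstepping form $K_2(t)(z_2+K_1(t)z_1)$.

\begin{proposition}\label{prop:law}
Assume (H1)--(H4) and Eq.~\eqref{eq:degree}. Suppose that $\chi_n\hat a(t)<r$ and $m(t)\leq\us$ for all $t\geq0$. Under Eq.~\eqref{eq:law}, every solution of Eq.~\eqref{eq:dyn} with $N(t_0,z(t_0))\leq1$ exists for all $t\geq t_0$ and satisfies
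\[
N(t,z(t))\leq\chi_ne^{-\gamma(t-t_0)}N(t_0,z(t_0)).
\]
\end{proposition}

\begin{proof}
We may assume $z\neq0$. Initially $V<\chi_n$, by Eq.~\eqref{eq:sandwich}. While this holds, $\|z_1\|\leq\hat aV<r$, and convexity gives $R(t,\|z_1\|)\leq(V/\chi_n)R(t,\chi_n\hat a)$. With $q=\|\nabla_{z_2}V\|$, Eqs.~\eqref{eq:tidal} and \eqref{eq:key} yield
\[
\dot V\leq q\left(\frac{mV}{\chi_n}-\|u\|\right)-2\gamma V.
\]
If the law saturates, the term in parentheses is nonpositive. Otherwise, since $\chi_n\geq1$,
\[
\dot V\leq\left(mq-\frac{m^2q^2}{4\gamma}\right)V-2\gamma V\leq-\gamma V.
\]
Hence $\dot V\leq-\gamma V$ in both cases, and $V<\chi_n$ persists. This rules out collisions and finite-time escape. Eq.~\eqref{eq:sandwich} completes the proof.
\end{proof}

It remains to choose $h_t$. Call a pair of continuous functions $a>0$ and $b\geq0$ on $[0,\infty)$ a \emph{corridor} if $\sup a<r$, $\log a$ is Lipschitz, and $b/a$ is bounded. Let $\mathcal{C}(t_0)$ be the set of initial data $(x(t_0),\dot x(t_0))$ of curves with locally Lipschitz derivative that satisfy
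\begin{equation}\label{eq:corridor}
\|x(t)\|\leq a(t),\qquad \|\ddot x(t)-G(t)x(t)\|\leq b(t)
\end{equation}
for almost all $t\geq t_0$. These constraints are convex and involve only the linearized motion. The curves need not converge. Our main result is the following.

\begin{proposition}\label{prop:main}
Let $(a,b)$ be a corridor, and suppose that
\begin{equation}\label{eq:new}
\us>\sup_{t\geq0}\big[\,b(t)+R(t,a(t))\,\big].
\end{equation}
For every $\varepsilon>0$, there are a law of the form \eqref{eq:law} and constants $C,\gamma>0$ with the following property. For every $t_0\geq0$ and $z(t_0)\in\mathcal{C}(t_0)$, the solution of Eq.~\eqref{eq:dyn} exists for all $t\geq t_0$ and satisfies $\|u(t)\|\leq\us$,
\[
\|z_1(t)\|\leq(1+\varepsilon)a(t)e^{-\gamma(t-t_0)},\qquad
\|z(t)\|\leq C\frac{a(t)}{a(t_0)}e^{-\gamma(t-t_0)}\|z(t_0)\|.
\]
\end{proposition}

\begin{proof}
Choose $\eta>0$ such that $(1+\eta)^2\leq1+\varepsilon$, $(1+\eta)^2\sup a<r$, and
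\begin{equation}\label{eq:eta}
(1+\eta)(b+\eta a)+R(t,(1+\eta)^2a)\leq\us\qquad\text{for all }t.
\end{equation}
This is possible because $a$ and $b$ are bounded and $\partial_dR\leq\bar R'$. Set $p=b+\eta a$ and $\hat a=(1+\eta)a$. We construct norms that satisfy (H1)--(H4).

A curve obeying Eq.~\eqref{eq:corridor} has $\|\ddot x\|\leq\bar ga+b$. Taylor's formula on $[t,t+1]$ then gives $\|\dot x(t)\|\leq C_0a(t)$, with $C_0$ independent of $t$ and of the curve. The set $\mathcal{C}(t)$ is thus bounded. It is also symmetric and contains zero, so
\[
\sigma_t(y):=\sup_{z\in\mathcal{C}(t)}[y,z]_t
\]
is a seminorm, with
\begin{equation}\label{eq:sigma1}
\sigma_t(y)\leq a(t)\big(\|\dot y(t)\|+C_0\|y(t)\|\big).
\end{equation}
A curve that is admissible from time $t$ is admissible from any $s\geq t$. Integrating Eq.~\eqref{eq:pair} along it gives
\begin{equation}\label{eq:sigma2}
\sigma_t(y)\leq\sigma_s(y)+\int_t^sb\,\|y\|,
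\end{equation}
where $\|y\|$ under an integral denotes the function $s\mapsto\|y(s)\|$. In particular, $\sigma_s(y)+\int_0^sb\|y\|$ is nondecreasing, so $\sigma_s(y)$ is measurable in $s$. For $T\in(0,1]$, define
\begin{equation}\label{eq:h}
\begin{aligned}
h_t(y)&=\frac1T\int_t^{t+T}\left(\sigma_s(y)+\int_t^sp\,\|y\|\right)ds\\
&=\frac1T\int_t^{t+T}\sigma_s(y)\,ds+\int_t^{t+T}\left(1-\frac{s-t}{T}\right)p(s)\|y(s)\|\,ds.
\end{aligned}
\end{equation}
Eq.~\eqref{eq:sigma2} gives $h_t\geq\sigma_t$. Hence $N(t,z)\leq1$ on $\mathcal{C}(t)$.

We start with (H4). If $y(t)=0$ and $\|\dot y(t)\|=1$, then for $s\in[t,t+T]$,
\[
\|y(s)\|=O(T),\qquad \|\dot y(s)\|=1+O(T),\qquad a(s)=(1+O(T))a(t),
\]
uniformly in $t$. By Eq.~\eqref{eq:sigma1} and the boundedness of $p/a$, we have $h_t(y)\leq(1+O(T))a(t)$. Fix $T$ so small that (H4) holds, and put $\tau=T/2$.

Write $A\asymp B$ if $A/B$ lies between positive constants independent of $t$ and $y\neq0$. On $[t,t+\tau]$, the weight in the last integral of Eq.~\eqref{eq:h} is at least $p(s)/2$, and $p(s)\asymp p(t)\asymp a(t)$. This proves (H2) for large $L$. Together with Eqs.~\eqref{eq:obs} and \eqref{eq:sigma1}, it also gives
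\begin{equation}\label{eq:equiv}
h_t(y)\asymp a(t)\|y\|_t.
\end{equation}
Thus $h_t$ is a norm, and (H3) holds for large $L$. For almost every $t$, differentiation and Eq.~\eqref{eq:sigma2} give
\[
\begin{aligned}
\partial_th_t(y)+p(t)\|y(t)\|
&=\frac1T\left(\sigma_{t+T}(y)-\sigma_t(y)+\int_t^{t+T}p\,\|y\|\right)\\
&\geq\frac\eta T\int_t^{t+T}a\,\|y\|.
\end{aligned}
\]
By Eqs.~\eqref{eq:obs} and \eqref{eq:sigma1}, the left-hand side is therefore $\asymp a(t)\|y\|_t\asymp h_t(y)$. This proves (H1) for small $\gamma$ and large $L$.

Finally, take an even $n$ satisfying Eq.~\eqref{eq:degree} and $(1+6/n)\chi_n\leq1+\eta$. Then $\chi_n\hat a\leq(1+\eta)^2a<r$, and Eq.~\eqref{eq:eta} gives $m\leq\us$. Proposition~\ref{prop:law} applies. The position estimate follows from $\|z_1\|\leq\hat aN$. The state estimate follows because Eq.~\eqref{eq:equiv} makes $N(t,z)$ uniformly comparable to $\|z\|/a(t)$.
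\end{proof}

The proof uses only Eqs.~\eqref{eq:sigma1} and \eqref{eq:sigma2}. If only $t_0=0$ matters, $\mathcal{C}(t)$ may thus be replaced by the states visited by any symmetric family of admissible curves. For a linear family issuing from a ball, these sets are ellipsoids and $\sigma_t$ has a closed form. One such family recovers the cases treated in \cite{nunes}.

\begin{corollary}[of Proposition~\ref{prop:main}]\label{cor:old}
Consider an ephemeris on $[0,t_s]$, and let $\beta_{\min},\ell,\rho,\theta,\phi$ be as in Eqs.~\eqref{eq:base}--\eqref{eq:phi}, with $0<\rho\delta<r$. If
\[
\us\geq\beta_{\min}\ell\rho\,\delta+0.43\,\phi(\delta),
\]
then the conclusions of Proposition~\ref{prop:main} hold for all $\|z(0)\|\leq\delta$, with $a(t)=\rho\delta e^{-\theta t}$.
\end{corollary}

\begin{proof}
Take $b=(\beta_{\min}\ell+g)a$. By Eq.~\eqref{eq:env}, the trajectories of the linear closed loop with $\beta\equiv\beta_{\min}$ and $\|z(0)\|\leq\delta$ obey Eq.~\eqref{eq:corridor}. Moreover, $b+R(t,a)=\beta_{\min}\ell a+F(t,a)$. By \ref{ap:acc},
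\[
F(t,a(t))\leq\frac{2}{3+\sqrt3}\,\phi(\delta)<0.43\,\phi(\delta)
\]
on $[0,t_s]$. The bound persists for $t>t_s$, where the $w_j$ are constant and $a$ decreases. Hence Eq.~\eqref{eq:new} holds.
\end{proof}

A constant corridor compares the law with all other controls, including open-loop and predictive ones.

\begin{corollary}[of Proposition~\ref{prop:main}]\label{cor:any}
Let $0<a<r$ and $u_0\geq0$ be constants, and let
\[
\us>u_0+2\bar R(a).
\]
Then a single law of the form \eqref{eq:law} gives $\|z(t)\|\leq Ce^{-\gamma(t-t_0)}\|z(t_0)\|$ from every epoch and state from which some measurable control with $\|u\|\leq u_0$ keeps $\|z_1(t)\|\leq a$ for all $t\geq t_0$.
\end{corollary}

\begin{proof}
By Eq.~\eqref{eq:tidal}, each such trajectory obeys Eq.~\eqref{eq:corridor} with $b=u_0+\bar R(a)$. This corridor satisfies Eq.~\eqref{eq:new}.
\end{proof}

\subsection{Minimum Saturation Threshold}

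For small insertion errors, the norms $h_t$ can be obtained from the state-transition matrix alone. For $T\geq2$ and a constant $p>0$, take
\begin{equation}\label{eq:hT}
h_t(y)=p\int_t^{t+T}\left(1-\frac{s-t}{T}\right)\|y(s)\|\,ds.
\end{equation}
The triangular weight is borrowed from the controllability function method \cite{korobov}, where it is applied to a Gramian. Here it gives
\[
\partial_th_t(y)+p\|y(t)\|=\frac pT\int_t^{t+T}\|y\|\geq\frac{h_t(y)}{T}.
\]
The weight is at least $1/T$ on $[t,t+T-1]$. By Eq.~\eqref{eq:obs}, the integral of $\|y\|$ over the last unit interval is at most a constant times its integral over the preceding one. Hence (H1) holds with $\gamma=1/(3T)$ and a constant $L$ depending only on $\bar g$. The weight is at least $1/2$ on $[t,t+1]$, so (H2) and (H3) hold with $\tau=1$, after enlarging $L\geq2$ independently of $T$. Finally, (H4) holds with $\hat a=pTe^{(1+\bar g)T}$. We may therefore take $n$ to be the least even integer with
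\begin{equation}\label{eq:nT}
n\geq(51LT)^2.
\end{equation}

Now define
\begin{equation}\label{eq:kappa}
\kappa(t_0)=\sup_{y\in\Y\setminus\{0\}}\frac{\|y\|_{t_0}}{\int_{t_0}^\infty\|y(s)\|\,ds},
\end{equation}
where the quotient is zero if the integral diverges. This number is finite by Eq.~\eqref{eq:obs}. For the linear system \eqref{eq:lin}, it expresses the classical adjoint criterion for open-loop null controllability \cite{schmitendorf}. The next statement shows that it is also the threshold for feedback stabilization of the nonlinear model.

\begin{proposition}\label{prop:kappa}
Fix $t_0\geq0$ and write $\kappa=\kappa(t_0)$.
\begin{enumerate}
\item[(i)] For every $\varepsilon>0$, there are $T,\delta_0,C>0$ such that the following holds for $0<\delta\leq\delta_0$ and $\us\geq(\kappa+\varepsilon)\delta$. The law given by Eqs.~\eqref{eq:law}, \eqref{eq:hT}, and \eqref{eq:nT}, with a suitable $p$, yields
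\[
\|z(t)\|\leq Ce^{-(t-t_0)/(3T)}\|z(t_0)\|
\]
for all $\|z(t_0)\|\leq\delta$ and $t\geq t_0$.
\item[(ii)] Let $\delta>0$ and $0<a<r$. If $\us<\kappa\delta-\bar R(a)$, then there is a state with $\|z(t_0)\|=\delta$ from which no measurable control with $\|u\|\leq\us$ keeps $\|z_1(t)\|\leq a$ for all $t\geq t_0$.
\end{enumerate}
In particular, keeping all excursions below a fixed multiple of $\delta$ requires $\us\geq\kappa\delta-O(\delta^2)$.
\end{proposition}

\begin{proof}
Let $J_T(y)$ be the integral in Eq.~\eqref{eq:hT} at $t=t_0$. Let $\kappa_T$ be the maximum of $1/J_T(y)$ on the sphere $\|y\|_{t_0}=1$. The numbers $\kappa_T$ decrease with $T$ and are at least $\kappa$. If $y_*$ is a limit point of maximizers as $T\to\infty$, then $\lim\kappa_T\leq1/J_S(y_*)$ for every fixed $S$. Letting $S\to\infty$ shows that $\kappa_T\to\kappa$.

Choose $T$ such that $(1+6/n)\chi_n\kappa_T<\kappa+\varepsilon$, and set $p=\kappa_T\delta$. Then $N(t_0,z)\leq\|z\|/\delta$ and $\hat a=O(\delta)$. For small $\delta$, we have $\chi_n\hat a<r$ and
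\[
m(t)\leq(1+6/n)\chi_n\kappa_T\delta+\bar R(\chi_n\hat a)\leq(\kappa+\varepsilon)\delta.
\]
By Eq.~\eqref{eq:obs}, $N(t,z)$ is comparable to $\|z\|/p$, with constants depending only on $T$ and $\bar g$. Proposition~\ref{prop:law} now proves (i).

For (ii), choose $y\in\Y$ such that
\[
\delta\|y\|_{t_0}>(\us+\bar R(a))\int_{t_0}^\infty\|y\|.
\]
Then choose $z(t_0)$ of norm $\delta$ with $[y,z(t_0)]_{t_0}=\delta\|y\|_{t_0}$. Suppose that a control keeps $\|z_1\|\leq a$. Then $\ddot z_1$ is bounded, and hence so is $z_2$. Since $y$ is integrable, Eq.~\eqref{eq:obs} gives $\|y\|_t\to0$, so $[y,z(t)]_t\to0$. Integrating Eq.~\eqref{eq:pair} with $\|v\|\leq\us+\bar R(a)$ contradicts the choice of $y$.
\end{proof}

\section{Numerical Results}\label{sec:res}

We evaluate the thresholds in the circular restricted three-body problem with the Earth--Moon mass ratio $\mu=0.01215$. This is a special case of Eq.~\eqref{eq:dyn} with $P=2$. All values come from the formulas above, and no simulations are involved.

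\subsection{Periodic Orbits}

Suppose that the target has period $T_p$ in the synodic frame. Rotation does not change $\|y(s)\|$, so the integrable elements of $\Y$ are exactly those in the stable Floquet subspace. If this subspace is spanned by one mode $y_-$ with multiplier $\varrho$, summing a geometric series gives
\[
\kappa(t_0)=\frac{(1-|\varrho|)\,\|y_-\|_{t_0}}{\int_{t_0}^{t_0+T_p}\|y_-(s)\|\,ds}.
\]
The insertion point that needs the least thrust, to first order, is found by minimizing this expression over one revolution. If all multipliers lie on the unit circle, then $\kappa=0$.

\subsection{Libration Points}

At $L_2$, the distances to the Moon and the Earth are $0.16783$ and $1.16783$, so $c_2:=\bar g/2\approx3.190$. In the synodic frame, the linearization has two pairs of nonzero imaginary eigenvalues and a real pair $\pm\lambda$ \cite{szebehely}, where
\[
\lambda^2=\tfrac12\left(c_2-2+\sqrt{9c_2^2-8c_2}\right),\qquad \lambda\approx2.159.
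\]
The stable mode is planar. In the non-rotating frame it turns at unit rate, and we normalize it by $\|y_-(t)\|=e^{-\lambda t}$. Then $\|\dot y_-(0)\|^2=\lambda^2+1$, and
\[
\kappa=\lambda\sqrt{\lambda^2+2}\approx5.57.
\]

In this case the error in the upper bound is also of second order. For $\|z(0)\|\leq\delta$, apply to Eq.~\eqref{eq:lin} the input $v=-\lambda[y_-,z(0)]_0\,e^{\lambda t}y_-(t)$. It is constant in the synodic frame and has norm at most $\kappa\delta$. By Eq.~\eqref{eq:pair}, it holds the unstable coordinate $e^{\lambda t}[y_-,z]_t$ constant, while the other modes remain $O(\delta)$. Proposition~\ref{prop:main} therefore applies with $b=\kappa\delta$, a constant $a=O(\delta)$, and $\us=\kappa\delta+O(\delta^2)$.

A displacement $\delta$ from $L_2$ towards the Moon produces $\|f_a\|>\bar g\delta\approx6.38\delta$. For small $\delta$, the new law thus works with a threshold below the initial acceleration error. No condition that reserves thrust to cancel $f_a$ can reach this level.

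At $L_4$, we have $\bar g=2$, and every element of $\Y$ is bounded for this mass ratio \cite{szebehely}. Proposition~\ref{prop:main} applies with $b=0$ and a constant $a=O(\delta)$, so a threshold of order $\delta^2$ suffices.

By \ref{ap:acc}, Eq.~\eqref{eq:old} requires $\us>(3+\sqrt3)\bar g\delta/2$ at either point, whatever the gains. Table~\ref{tab:res} compares the results.

\begin{table}[h]
\centering
\caption{Limiting value of $\us/\delta$ as $\delta\to0$.}\label{tab:res}
\begin{tabular}{lcc}
\hline
&$L_2$&$L_4$\\
\hline
Eq.~\eqref{eq:old}, for any gains&$>15.0$&$>4.73$\\
Base law, by Eq.~\eqref{eq:ball}&$6.86$&$2.45$\\
Law \eqref{eq:law}&$5.57$&$0$\\
Lower bound for excursions of order $\delta$&$5.57$&$0$\\
\hline
\end{tabular}
\end{table}

The gain for the base law persists at the error size $\delta=10^{-3}$ considered in \cite{nunes}. At $L_2$, one finds $\bar F(1.08\times10^{-3})<7\times10^{-3}$. Hence $\us=7\delta$ gives $d_*>1.08\times10^{-3}$, and Eq.~\eqref{eq:ball} holds.

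\section{Conclusions}\label{sec:conc}

In the point-mass ephemeris model, exponential station-keeping needs hardly more thrust than remaining near the target. The difference is of second order in the permitted excursion, and this is achieved by a Lipschitz feedback law with no on-board optimization. For small insertion errors and comparable excursions, the minimum threshold is given to first order by Eq.~\eqref{eq:kappa}.

The results assume exact, continuous knowledge of the state and do not cover unmodeled forces. The guaranteed rate $\gamma$ may tend to zero as the thrust margin vanishes, and the proof calls for a large polynomial degree. For implementation, the base law with Eq.~\eqref{eq:ball} is simpler, and its leading coefficient at $L_2$ is within $24\%$ of the minimum. It remains to determine which degrees suffice in practice, and to extend the guarantees to sampled and noisy navigation.

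\appendix

\section{Acceleration Error Bound}\label{ap:acc}

Let $\Gamma(w)=w/\|w\|^3$, let $\hat e$ be a unit vector, and put $c=\hat e\cdot w/\|w\|$. Direct differentiation gives
\[
\|D\Gamma(w)\hat e\|^2=\frac{1+3c^2}{\|w\|^6}\leq\frac{4}{\|w\|^6},\qquad
\|D^2\Gamma(w)[\hat e,\hat e]\|^2=\frac{45c^4-18c^2+9}{\|w\|^8}\leq\frac{36}{\|w\|^8}.
\]
For $d=\|x\|<W=\|w\|$, Taylor's formula therefore yields
\[
\|\Gamma(w-x)-\Gamma(w)+D\Gamma(w)x\|\leq\int_0^d\frac{6(d-s)}{(W-s)^4}\,ds
=\frac1{(W-d)^2}-\frac1{W^2}-\frac{2d}{W^3}.
\]
Summing over the bodies proves the second bound in Eq.~\eqref{eq:tidal}, and adding $\|Gx\|\leq gd$ proves the first. The integral is increasing and convex in $d$. Both it and its derivative in $d$ decrease with $W$. This gives the remaining properties of $F$ and $R$.

Since $\|w\|_1\geq W$, each expression in parentheses in Eq.~\eqref{eq:phi} is at least
\[
\frac1{(W-d)^2}-\frac1{W^2}+\frac{(1+\sqrt3)d}{(W-d)^3}
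\geq\frac{3+\sqrt3}{2}\left(\frac1{(W-d)^2}-\frac1{W^2}\right).
\]
Here we used $(W-d)^{-2}-W^{-2}\leq2d(W-d)^{-3}$. Hence
\[
\phi(\delta)\geq\frac{3+\sqrt3}{2}\max_{t\in[0,t_s]}F(t,\rho\delta e^{-\theta t}).
\]

\section{Estimates for the Polynomial Norm}\label{ap:mom}

We prove Eqs.~\eqref{eq:sandwich} and \eqref{eq:key}. Fix $t$ and $z\neq0$, and write
\[
h=h_t,\qquad \alpha(y)=[y,z]_t,\qquad N=N(t,z),\qquad M_k=\int_{\Y}|\alpha|^ke^{-h}\,dy.
\]
Let $\psi$ be measurable, positively homogeneous of degree $k\geq0$, and bounded on the unit sphere. Differentiating $\int\psi e^{-sh}dy=s^{-k-6}\int\psi e^{-h}dy$ at $s=1$ gives
\begin{equation}\label{eq:euler}
\int\psi\,h\,e^{-h}\,dy=(k+6)\int\psi\,e^{-h}\,dy.
\end{equation}

\paragraph{Comparison of the norms}
We claim that, for every integer $k\geq1$,
\begin{equation}\label{eq:ratio}
kNM_{k-1}\leq M_k<(k+5)NM_{k-1}.
\end{equation}
The upper bound follows from Eq.~\eqref{eq:euler} and the inequality $|\alpha|\leq Nh$, which is strict on a nonempty open set. For the lower bound, choose $y_*$ with $h(y_*)=1$ and $\alpha(y_*)=N$. For $s>0$, translation by $sy_*$ gives
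\[
\begin{aligned}
M_k&=2\int_{\alpha+sN>0}(\alpha+sN)^ke^{-h(y+sy_*)}\,dy\\
&\geq2e^{-s}\int_{\alpha>0}(\alpha^k+ksN\alpha^{k-1})e^{-h}\,dy
=e^{-s}(M_k+ksNM_{k-1}).
\end{aligned}
\]
Thus $(e^s-1)M_k\geq ksNM_{k-1}$, and letting $s\to0$ proves the claim. Multiplying Eq.~\eqref{eq:ratio} over $k=1,\dots,n$ proves Eq.~\eqref{eq:sandwich}, since $V^n=M_n/(n!M_0)$.

\paragraph{The gradient as an average}
Define a finite measure on $\Y$ and its first moment by
\[
d\nu=\frac2{M_n}\mathbf{1}_{\{\alpha>0\}}\,\alpha^{n-1}e^{-h}\,dy,\qquad \bar y=\int y\,d\nu\in\Y.
\]
Differentiating Eq.~\eqref{eq:V} and using the symmetry $y\mapsto-y$ gives $\nabla_{z_2}V=V\bar y(t)$. Also, $\alpha(\bar y)=\int\alpha\,d\nu=1$. With Eqs.~\eqref{eq:euler} and \eqref{eq:ratio}, this yields
\begin{equation}\label{eq:jensen}
\frac1N\leq h(\bar y)\leq\int h\,d\nu=(n+5)\frac{M_{n-1}}{M_n}\leq\frac1N\left(1+\frac5n\right).
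\end{equation}
The triangle inequality for $h$ is therefore almost an equality under $\nu$. We need the corresponding fact for $\|y(t)\|$ at the single instant $t$. Put
\[
\Delta(s)=p(t)\left(\int\|y(s)\|\,d\nu-\|\bar y(s)\|\right)\geq0.
\]
The triangle inequality for the seminorm in (H2), followed by Eq.~\eqref{eq:jensen}, gives
\[
\int_t^{t+\tau}\Delta(s)\,ds\leq L\left(\int h\,d\nu-h(\bar y)\right)\leq\frac{5L}{nN}.
\]
By (H3) and Eq.~\eqref{eq:jensen}, $\Delta$ is Lipschitz on $[t,t+\tau]$ with constant at most $2L\int h\,d\nu\leq4L/N$. Average the inequality $\Delta(t)\leq\Delta(s)+4L(s-t)/N$ over $[t,t+n^{-1/2}]$, which lies in $[t,t+\tau]$ by Eq.~\eqref{eq:degree}. The result is
\begin{equation}\label{eq:gap}
N\Delta(t)\leq\frac{5L}{\sqrt n}+\frac{2L}{\sqrt n}=\frac{7L}{\sqrt n}.
\end{equation}

\paragraph{The time derivative}
Conditions (H1) and (H3) give $|\partial_th_t|\leq Lh_t$. On compact time intervals, the time derivatives of the integrands of $M_n$ and $M_0$ are therefore dominated by integrable functions. By Fubini's theorem, we may differentiate under the integral for almost every $t$. Along Eq.~\eqref{eq:lin}, Eq.~\eqref{eq:pair} and (H1) give
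\[
\begin{aligned}
\frac{\dot M_n}{M_n}&=n\,\bar y(t)\cdot v-\int\alpha\,\partial_th_t\,d\nu\\
&\leq n\,\bar y(t)\cdot v+p\int\alpha\|y(t)\|\,d\nu-3\gamma\int\alpha h\,d\nu.
\end{aligned}
\]
By Eq.~\eqref{eq:euler} with $k=n$, we have $\int\alpha h\,d\nu=n+6$ and
\[
\int\alpha\|y(t)\|\,d\nu\leq N\int h\,\|y(t)\|\,d\nu=(n+6)N\int\|y(t)\|\,d\nu.
\]
Likewise, (H1) and Eq.~\eqref{eq:euler} with $k=0$ give $-\dot M_0/M_0\leq6L$. Combining these bounds with Eq.~\eqref{eq:gap} and $1+6/n\leq2$, we obtain
\[
\frac{\dot V}{V}\leq\bar y(t)\cdot v+\left(1+\frac6n\right)pN\|\bar y(t)\|-3\gamma+\frac{14L}{\sqrt n}+\frac{6L}{n}.
\]
By Eq.~\eqref{eq:degree}, the last two terms sum to at most $17L/\sqrt n\leq\gamma$. Multiplying by $V$ and using $N\leq V$ proves Eq.~\eqref{eq:key}.

\end{document}
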